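# Trading Attack Observations for Facets in Stackelberg Set Games: Tight Euclidean Bounds under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Stackelberg set game, a controller that observes the current attack can have a larger invariance margin than one that does not. We determine how many facets replace this observation, for Euler sampled linear systems with a Euclidean norm and a sufficiently short sampling period. Let the informed safe set have $p$ facets, let there be at most $m$ inputs or at most $m$ perturbation channels, and measure margins per unit time relative to the perturbation radius. For $1\le k\le m+1$, an explicit template with $O(p^k)$ facets certifies almost the same set without the observation, with a loss of margin at most arbitrarily little above $\sqrt{(m+1-k)/(km)}$, provided the informed margin exceeds this number. For $k\le m$, any smaller loss requires $\Omega(p^{k+1})$ facets in the worst case, whatever their normals. An informed margin $\mu\in(0,1)$ therefore converts into a robust certificate for almost the same set at a worst case cost of $\Theta(p^{\lceil (m+1)/(1+m\mu^2)\rceil})$ facets, whenever the fraction is not an integer. With unrestricted channels, the limiting lower bound holds for robust safe sets of any size, and for the maximum norm it becomes exponential.

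## I. Introduction

Whether a polytope certifies safety depends on what the controller knows. In the Stackelberg set game of Athanasopoulos, Laverty, Provan and Zhu [1], a defender chooses the offsets of a polytopic template, an attacker answers with an attack set, and the payoff is a signed invariance margin. The input either sees the realised attack and disturbance (controlled invariance) or does not (robust controlled invariance). They show that the second game value never exceeds the first, and interpret the difference as the value of the observation. That difference is computed on a fixed template. We ask how much of it a better template can recover, and with how many facets.

In continuous time, the irrelevance of the current additive perturbation is classical, through the Isaacs condition and extremal aiming [2], or through smooth control Lyapunov functions [3]. These arguments leave the class of polytopes. Preview and delay have been studied through invariant sets of unrestricted complexity [4], [5]. Templates are refined by Minkowski sums in [6], with the different aim of obtaining affine vertex maps. Our geometric tool descends from Maurey's approximate Carathéodory lemma [7], [8], whose optimal dimension dependent constant was found by Tinarrage [9]. To our knowledge, the number of facets needed to pass between the two information patterns has not been determined.

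Our contribution is a pair of matching bounds on this number, for Euclidean norms and fast sampling. The robust safe set is required to reproduce the informed one up to a small tolerance. With $m$ inputs or perturbation channels and unit perturbation radius, the best worst case loss of margin per unit time with $O(p^k)$ facets has infimum

$$
\gamma_{k,m}:=\sqrt{\frac{m+1-k}{km}},\qquad 1\le k\le m+1. \tag{1}
$$

It stays at this level until the number of facets reaches order $p^{k+1}$.

Three features should be noted. First, the refined template depends on neither the dynamics nor the attack sets, and the bound on its size does not involve the state dimension. Second, the lower bound applies to every template and every sampling period, although the informed certificate is only a simplex. Third, some restriction on the norm is necessary, since for the maximum norm and unrestricted channels the observation can be worth exponentially many facets.

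## II. Preliminaries and setting

*Notation:* The state norm is $\|\cdot\|$ and its dual is $\|\cdot\|_*$. A norm is *Euclidean* if it comes from an inner product. The standard norms are $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, and $h_K(a)=\max_{z\in K}a^\top z$. The probability simplex in $\mathbb R^p$ is $\Lambda$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries.

We consider the system with sampling period $\tau>0$

$$
x^+=x+\tau\,(Fx+Bu+c+Ed+\delta), \tag{2}
$$

where $x\in\mathbb R^n$, $u\in U$, $d\in D$, $\delta\in\Delta(\rho)=\{\delta:C_\Delta\delta\le\rho\}$ and $\rho\in\mathcal R$. The system of [1] is the case $\tau=1$, $F=A-I$. The template $C$ has $p$ rows, normalised by $\|C_i^\top\|_*=1$, and

$$
S(b)=\{x:Cx\le b\},\qquad S_t(b)=\{x:Cx\le b-t\mathbf 1\}.
$$

**Assumption 2.1.** The sets $U$, $D$, $\mathcal R$, $S(b)$ and all $\Delta(\rho)$ are nonempty compact polytopes.

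The perturbations form the polytope $W=\{Ed+\delta:d\in D,\ \delta\in\Delta(\rho),\ \rho\in\mathcal R\}$. The system has *radius $r$* if $\|w\|\le r$ on $W$. For $m\ge1$, it has *$m$ channels* if $\operatorname{rank}B\le m$ or $\dim\operatorname{span}W\le m$.

**Definition 2.2.** Let

$$
\varphi^\tau(x,u,w)=\min_i\Big[\frac{b_i-C_ix}{\tau}-C_i(Fx+Bu+c+w)\Big].
$$

The informed and robust *margin rates* are

$$
\begin{aligned}
\mu^\tau_{\rm ci}(C,b)&=\min_{x\in S(b),\,w\in W}\ \max_{u\in U}\ \varphi^\tau(x,u,w),\\
\mu^\tau_{\rm rci}(C,b)&=\min_{x\in S(b),\,\rho\in\mathcal R}\ \max_{u\in U}\ \min_{w\in ED+\Delta(\rho)}\varphi^\tau(x,u,w).
\end{aligned}
$$

A nonempty polytope with $\mu^\tau_{\rm rci}\ge0$ is a *robust certificate* at period $\tau$. A polytope $P$ *reproduces $S(b)$ within $t$* if $S_t(b)\subseteq P\subseteq S(b)$.

For $\nu\in\{{\rm ci},{\rm rci}\}$, the product $\tau\mu_\nu^\tau$ is the guaranteed margin $\min_\rho\varepsilon_\nu(b,\rho)$ of [1]. Its maximum over the admissible $b$ is the game value $V_\nu^\star$. Since $b-Cx\ge0$ on $S(b)$, both rates are nonincreasing in $\tau$. We write

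$$
\mu_{\rm ci}(C,b):=\sup_{\tau>0}\mu^\tau_{\rm ci}(C,b),
$$

which is finite because some row is active at each vertex.

## III. Main result

We first decompose combinations of facet normals into sparse ones, and use this to construct a robust certificate. We then count the rows that an arbitrary robust certificate must have. Throughout this section the norm is Euclidean.

For an integer $L\ge1$, let $\Lambda_{k,L}$ be the set of $k$-sparse vectors in $\Lambda$ whose entries are multiples of $1/L$. It contains the coordinate vectors and has at most $(Lp)^k$ elements. The constant in the next lemma is that of [9]. We need a version that preserves the mean of the coefficients, and give its proof.

**Lemma 3.1 (Mean preserving sparse decomposition).** *Let $1\le k\le m+1$. Every $(m+1)$-sparse $\lambda\in\Lambda$ is the mean of a random $\hat\lambda\in\Lambda_{k,L}$ with*

$$
\mathbb E\,\|C^\top\hat\lambda-C^\top\lambda\|_*^2\le\gamma_{k,m}^2+1/L .
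$$

*Proof.* We use the inner product of $\|\cdot\|_*$. Put

$$
\operatorname{var}(\lambda)=\sum_i\lambda_i\|C_i^\top-C^\top\lambda\|_*^2=1-\|C^\top\lambda\|_*^2 .
$$

Any random $\lambda'\in\Lambda$ with mean $\lambda$ satisfies

$$
\mathbb E\|C^\top\lambda'-C^\top\lambda\|_*^2=\operatorname{var}(\lambda)-\mathbb E\operatorname{var}(\lambda'). \tag{3}
$$

We claim that if $\lambda$ has exactly $j+1\ge2$ nonzero entries, then it is the mean of a finitely supported, $j$-sparse $\lambda'\in\Lambda$ with

$$
\mathbb E\operatorname{var}(\lambda')\ge(1-j^{-2})\operatorname{var}(\lambda). \tag{4}
$$

Let $a_i=C_i^\top-C^\top\lambda$ for $i$ in the support. If these points are affinely dependent, move $\lambda$ in both directions along a dependence until an entry vanishes. Then $\lambda$ is a mixture of the two endpoints, and $C^\top\lambda$ is unchanged.

Otherwise the $a_i$ span a $j$-simplex with the origin in its relative interior. Write its barycentric coordinates as $\ell_i(y)=\lambda_i+\langle g_i,y\rangle$, with $g_i\ne0$ in the span of the simplex. Then

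$$
\sum_ig_i=0,\qquad \sum_i\langle g_i,a_i\rangle=\sum_i(1-\lambda_i)=j .
$$

Let $t_i>0$ be the largest $t$ for which $-tg_i$ lies in the simplex. Since $\ell_i(-t_ig_i)\ge0$, we have $t_i\|g_i\|_*^2\le\lambda_i$. Put $Z=\sum_i1/t_i$, and let $Y=-t_ig_i$ with probability $1/(Zt_i)$. Then $\mathbb EY=0$ and $\mathbb E\|Y\|_*^2=Z^{-1}\sum_it_i\|g_i\|_*^2\le1/Z$. By the Cauchy–Schwarz inequality,

$$
j^2\le\Big(\sum_i\frac{\|g_i\|_*^2}{\lambda_i}\Big)\Big(\sum_i\lambda_i\|a_i\|_*^2\Big)\le Z\operatorname{var}(\lambda).
$$

The vector $\lambda'=\ell(Y)$ is $j$-sparse, has mean $\lambda$, and satisfies $C^\top\lambda'-C^\top\lambda=Y$. Thus (3) gives (4).

Apply the claim for $j=m,m-1,\dots,k$, skipping a step if the current vector is already $j$-sparse. The expected value of $\operatorname{var}$ retains at least the fraction

$$
\prod_{j=k}^m(1-j^{-2})=\frac{(k-1)(m+1)}{km}=1-\gamma_{k,m}^2 .
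$$

Finally, replace the resulting vector by the empirical distribution $\hat\lambda$ of $L$ independent draws from it. This preserves the mean, does not enlarge the support, and multiplies the expected value of $\operatorname{var}$ by $1-1/L$. By (3) and $\operatorname{var}(\lambda)\le1$, the total mean square error is at most $1-(1-\gamma_{k,m}^2)(1-1/L)\le\gamma_{k,m}^2+1/L$. ∎

Let the *refined template* $\hat C$ consist of the nonzero rows $\lambda^\top C$, $\lambda\in\Lambda_{k,L}$, normalised. We select its offsets through

$$
\hat S=\big\{x:\ \lambda^\top Cx\le\lambda^\top b+\tau\big(h_W(C^\top\lambda)-r\big)\quad\forall\lambda\in\Lambda_{k,L}\big\}. \tag{5}
$$

This is a sparse outer description of $S_{\tau r}(b)\oplus\tau W$. Adding the unobserved perturbation to a tightened set is the familiar predictor construction for delayed inputs; see [5].

**Proposition 3.2 (Robust certificate on the refined template).** *Let the system have $m$ channels and radius $r$. Let $1\le k\le m+1$, $0<\tau\le\tau_0$ and $\hat\gamma=(\gamma_{k,m}^2+1/L)^{1/2}$. Suppose that*

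$$
\hat\mu:=\mu_{\rm ci}^{\tau_0}(C,b)-r\,(\hat\gamma+2\tau/\tau_0)\ge0 .
$$

*Then $\hat S$ reproduces $S(b)$ within $2\tau r$, and $\hat S=\{x:\hat Cx\le\hat b\}$ for some $\hat b$ with $\mu^\tau_{\rm rci}(\hat C,\hat b)\ge\hat\mu$. The input can be chosen independently of $\rho$.*

*Proof.* Write $\mu_0=\mu_{\rm ci}^{\tau_0}(C,b)$ and $\theta=\tau/\tau_0$. We have $|h_W(C^\top\lambda)|\le r$ on $\Lambda$, and $\Lambda_{k,L}$ contains the coordinate vectors. Hence $S_{2\tau r}(b)\subseteq\hat S\subseteq S(b)$. The set $S_{\tau_0\mu_0}(b)$ contains a successor state and $\tau_0\mu_0\ge2\tau r$, so $\hat S$ is nonempty. Inequalities of (5) with a zero row can therefore be deleted.

Fix $x\in\hat S$, and for $\lambda\in\Lambda$ define

$$
z(\lambda)=\frac{\lambda^\top(b-Cx)}{\tau},\quad H(\lambda)=h_W(C^\top\lambda),\quad \psi(\lambda)=\min_{u\in U}\lambda^\top C(Fx+Bu+c).
$$

We show that, for every $\lambda\in\Lambda$,

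$$
\psi(\lambda)\le z(\lambda)-r-\hat\mu. \tag{6}
$$

First let $\lambda$ be $(m+1)$-sparse. By (5), $z+H\ge r$ on $\Lambda_{k,L}$. Average this inequality over the vector $\hat\lambda$ of Lemma 3.1. Since $z$ is linear and $h_W$ is $r$-Lipschitz in the dual norm,

$$
z(\lambda)+H(\lambda)\ge r(1-\hat\gamma). \tag{7}
$$

Next, (7) implies (6) for any $\lambda\in\Lambda$. Indeed, apply the informed certificate at $x\in S(b)$, with a perturbation attaining $H(\lambda)$. It gives

$$
\begin{aligned}
\psi&\le\theta z-H-\mu_0=z-(1-\theta)(z+H)-\theta H-\mu_0\\
&\le z-(1-\theta)r(1-\hat\gamma)+\theta r-\mu_0\ \le\ z-r-\hat\mu .
\end{aligned}
$$

It remains to remove the sparsity restriction. For a linear map $M$ of rank at most $m$, the polytope $\{\lambda'\in\Lambda:M\lambda'=M\lambda\}$ has $(m+1)$-sparse vertices.

- If $\dim\operatorname{span}W\le m$, let $M\lambda'$ be the restriction of the functional $\lambda'^\top C$ to $\operatorname{span}W$. Then $H$ is constant on this polytope, so (7) extends from its vertices to $\lambda$.
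- If $\operatorname{rank}B\le m$, let $M=B^\top C^\top$. Then $\psi$ is affine on this polytope, so (6) extends from its vertices to $\lambda$.

Thus (6) holds on $\Lambda$. The minimax theorem on $\Lambda\times U$ yields a single $u\in U$ with

$$
C\big(x+\tau(Fx+Bu+c)\big)\le b-\tau(r+\hat\mu)\mathbf 1 .
$$

For every $w\in W$, the successor then satisfies each inequality of (5) with slack at least $\tau\hat\mu\ge0$. The rows have dual norm at most one, so normalising them does not decrease this slack. ∎

For the lower bounds we take $c=0$, $D=\{0\}$ and a single attack set $\Delta$. The next lemma expresses the cost of not observing the attack: every active row must withstand its own worst attack under a common input.

**Lemma 3.3 (Inequality for active rows).** *In this setting, let $P=\{x:a_l^\top x\le\beta_l,\ l=1,\dots,N\}$ be a robust certificate at some period. For every $a\in\mathbb R^n$ there are $x\in P$, $u\in U$ and $y\ge0$ such that*

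$$
\sum_ly_la_l=a,\qquad\sum_ly_l\beta_l=a^\top x,\qquad\sum_ly_lh_\Delta(a_l)\le-a^\top(Fx+Bu).
$$

*Proof.* Let $x$ maximise $a^\top x$ on $P$, and let $y$ be an optimal dual solution. The two equalities hold, and $y$ is supported on rows active at $x$. For a robust input $u$ at $x$, each active row satisfies $a_l^\top(Fx+Bu)+h_\Delta(a_l)\le0$. Multiply by $y_l$ and sum. ∎

All lower bounds use the simplex

$$
\Sigma_n=\{x\in\mathbb R^n:\ x\le\mathbf 1,\ -\mathbf 1^\top x/n\le1\}\supseteq[-1,1]^n,
$$

with a norm for which $\|e_i\|_*=1$ for all $i$. The last row then has dual norm at most one, so after normalisation $\Sigma_n=S(b)$ with $b\ge\mathbf 1$. We use two consequences. The set $S_t(b)$ contains $(1-t)[-1,1]^n$ for $0\le t\le1$. Also, if the informed controller can realise $x^+=(1-\tau\mu)x$ on $\Sigma_n$, then $\mu_{\rm ci}^\tau\ge\mu$ for all $\tau\le1/\mu$.

**Proposition 3.4 (Lower bound for arbitrary templates).** *Let $1\le k\le m$, $0<\mu<\gamma_{k,m}$ and $\zeta=(\gamma_{k,m}-\mu)/6$. For every $q\ge1$ and $n=(m+1)q$, there are a Euclidean norm and a system of radius one, with $\operatorname{rank}B=\dim\operatorname{span}W=m$, such that:*

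1. *$\Sigma_n$ has informed rate at least $\mu$ for all $\tau\le1/\mu$;*
2. *every robust certificate that reproduces $\Sigma_n$ within $\zeta$, at any period, has at least $\big(\zeta q/(m+1)\big)^{k+1}$ facets.*

*Proof.* Write $\gamma=\gamma_{k,m}\le1$. Let $v_0,\dots,v_m\in\mathbb R^m$ be unit vectors with $v_i^\top v_j=-1/m$ for $i\ne j$, so that $\sum_jv_j=0$. For every $k$-sparse $\alpha\in\mathbb R^{m+1}$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_j\alpha_jv_j\Big|_2^2=\frac{(m+1)\sum_j\alpha_j^2-(\sum_j\alpha_j)^2}{m}\ge\gamma^2\Big(\sum_j\alpha_j\Big)^2. \tag{8}
$$

*Construction.* Divide the coordinates into $m+1$ groups of size $q$. Let $G\in\mathbb R^{n\times m}$ have row $v_j^\top$ at every coordinate of group $j$. Choose a polytope $Q=-Q\subset\mathbb R^m$ between the centred balls of radii $1-2\zeta$ and $1-\zeta$. Set

$$
F=-\mu I,\qquad B=G,\qquad U=Q,\qquad\Delta=GQ,
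$$

$$
\|a\|_*^2=(1-\zeta)^2|G^\top a|_2^2+\big(1-(1-\zeta)^2\big)|a|_2^2 .
$$

Then $\|e_i\|_*=1$ and

$$
(1-2\zeta)|G^\top a|_2\le h_\Delta(a)\le\|a\|_*,
$$

so the system has radius one. Against $\delta=Gw$, the input $u=-w$ gives $x^+=(1-\tau\mu)x$. This proves the first claim.

*A consequence of robust invariance.* Let $P=\{x:a_l^\top x\le\beta_l,\ l\le N\}$ be as in the second claim, scaled so that $|a_l|_1=1$. Since $P\supseteq(1-\zeta)[-1,1]^n$, we have $\beta_l\ge1-\zeta$.

A *transversal* $J$ consists of one coordinate from each group. Apply Lemma 3.3 to $a=\mathbf 1_J/(m+1)$, where $\mathbf 1_J$ is the indicator vector. Here $G^\top a=0$, and $a^\top x\le1$ on $P$. With $\sigma_l=\mathbf 1_J^\top a_l$, we obtain

$$
\sum_ly_l\sigma_l=1,\qquad\sum_ly_l\le\frac1{1-\zeta},\qquad(1-2\zeta)\sum_ly_l|G^\top a_l|_2\le\mu. \tag{9}
$$

Call an entry of a row *heavy* if its absolute value is at least $\xi=\zeta/(m+1)$. We claim that some row has at least $k+1$ heavy entries in $J$.

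Suppose not, and split each row into three parts. The entries outside $J$ have total absolute value at most $1-\sigma_l$. The entries in $J$ that are not heavy have total absolute value at most $\zeta$. The heavy entries in $J$ sum to at least $\sigma_l-\zeta$, and (8) applies to them. Therefore

$$
|G^\top a_l|_2\ge\gamma(\sigma_l-\zeta)-\zeta-(1-\sigma_l)\ge(1+\gamma)\sigma_l-(1+2\zeta).
$$

By the first two relations of (9) and $\zeta\le1/4$,

$$
\sum_ly_l|G^\top a_l|_2\ge1+\gamma-\frac{1+2\zeta}{1-\zeta}\ge\gamma-4\zeta .
$$

The third relation now gives $\mu\ge(1-2\zeta)(\gamma-4\zeta)>\gamma-6\zeta=\mu$, a contradiction.

*Counting.* Each row has at most $1/\xi$ heavy entries, and hence at most $\xi^{-(k+1)}$ sets of $k+1$ heavy entries. A uniformly random transversal contains a given set of $k+1$ coordinates with probability at most $q^{-(k+1)}$. The claim holds for every transversal, so $N(\xi q)^{-(k+1)}\ge1$. ∎

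We next define the worst case cost of giving up the observation.

**Definition 3.5 (Facet cost).** Consider all Euclidean instances, in any state dimension, with $m$ channels, radius one, at most $p$ template rows and $\mu_{\rm ci}(C,b)\ge\mu$. Let $N(p,m,\mu)$ be the least $N$ such that, for each instance and each $t>0$, some polytope with at most $N$ rows reproduces $S(b)$ within $t$ and is a robust certificate at some period.

**Theorem 3.6 (Exact exchange of observations for facets).** *Consider Euclidean norms and systems with $m$ channels and radius one. Let $1\le k\le m+1$.*

*(i) Let $0<\eta<1$, $L=\lceil4/\eta^2\rceil$ and $\mu_{\rm ci}(C,b)\ge\gamma_{k,m}+\eta$. For every sufficiently small $\tau$, the template $\hat C$, which has at most $(Lp)^k$ rows, has offsets $\hat b$ that reproduce $S(b)$ within $2\tau$ and satisfy*

$$
\mu^\tau_{\rm rci}(\hat C,\hat b)\ge\mu_{\rm ci}(C,b)-\gamma_{k,m}-\eta .
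$$

*(ii) If $0<\mu<\gamma_{k,m}$, then $N(p,m,\mu)=\Omega(p^{k+1})$. In particular, $\gamma_{k,m}$ cannot be lowered in (i) by any choice of $o(p^{k+1})$ rows.*

*(iii) If $0<\mu<1$ and $(m+1)/(1+m\mu^2)$ is not an integer, then*

$$
N(p,m,\mu)=\Theta(p^\kappa),\qquad\kappa=\left\lceil\frac{m+1}{1+m\mu^2}\right\rceil .
$$

*The implied constants depend only on $m$ and $\mu$.*

*Proof.* For (i), the choice of $L$ gives $\hat\gamma\le\gamma_{k,m}+\eta/2$. Choose $\tau_0$ with $\mu_{\rm ci}^{\tau_0}\ge\mu_{\rm ci}-\eta/4$, and apply Proposition 3.2 with any $\tau\le\eta\tau_0/8$.

For (ii), apply Proposition 3.4 with $q=\lfloor(p-1)/(m+1)\rfloor$.

For (iii), the inequality $\gamma_{k,m}<\mu$ is equivalent to $k>(m+1)/(1+m\mu^2)$, and likewise with both inequalities reversed. Hence $2\le\kappa\le m+1$ and $\gamma_{\kappa,m}<\mu<\gamma_{\kappa-1,m}$. Use (i) with $k=\kappa$ and $\eta=\mu-\gamma_{\kappa,m}$, and (ii) with $k=\kappa-1$. ∎

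For one input, the cost is $\Theta(p^2)$ at every $\mu\in(0,1)$. For two inputs, it is $\Theta(p^2)$ when $1/2<\mu<1$ and $\Theta(p^3)$ when $0<\mu<1/2$. At the exceptional values $\mu=\gamma_{k,m}$, $2\le k\le m$, the theorem only places the cost between orders $p^k$ and $p^{k+1}$.

## IV. Unrestricted channels, other norms, and computation

### A. Lower bounds for safe sets of any size

Proposition 3.4 requires the robust certificate to cover most of the informed one. This requirement can be dropped when the number of channels is unrestricted. The proof counts points cut off by each halfspace, a standard device in polytope approximation [10].

**Proposition 4.1 (No robust certificate with few rows).** *In each case below and for all sufficiently large $n$, there is a system of radius one for which $\Sigma_n$ has informed rate at least $\mu$, while every robust certificate, of any size and at any period, has at least $N$ rows:*

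*(a) the norm is $|\cdot|_2$, $k\ge1$ is an integer, $0<\mu<1/\sqrt k$, and $N=Kn^{k+1}$ with $K=K(k,\mu)>0$;*

*(b) the norm is $|\cdot|_\infty$, $0<\mu<1$, and $N=\frac12\exp\big((1-\mu)^2n/18\big)$.*

*Proof.* Let $Q$ be a polytope in the unit ball, specified below. Take

$$
x^+=x+\tau(\delta-u),\qquad\Delta=Q,\qquad U=Q\oplus\mu\Sigma_n .
$$

The input $u=\delta+\mu x$ gives the informed rate.

Let $a_l$ be the rows of a robust certificate, and suppose that $a_l^\top z\le h_Q(a_l)$ for all $l$. For every $a$, Lemma 3.3 gives $a^\top z\le\sum_ly_lh_Q(a_l)\le h_U(a)$, so $z\in U$. Thus every $z\notin U$ is *cut off* by some row, meaning that $a_l^\top z>h_Q(a_l)$.

(a) Choose $t\in(\mu,1/\sqrt k)$ and an integer $T>(t-\mu)^{-2}$. Put $\zeta=(1-t\sqrt k)/2$ and $\xi=\zeta/T$. Let $n\ge T$, and let $Q$ contain the centred ball of radius $1-\zeta$. For $|J|=T$, the point $z=t\mathbf 1_J$ lies outside $U$, because

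$$
\mathbf 1_J^\top z=tT>\sqrt T+\mu T\ge h_U(\mathbf 1_J).
$$

Scale the rows so that $|a_l|_2=1$, and call an entry heavy if its absolute value is at least $\xi$. A row with at most $k$ heavy entries in $J$ does not cut off $z$, since

$$
a_l^\top z\le t\sqrt k+tT\xi\le1-\zeta\le h_Q(a_l).
$$

Each row has at most $\xi^{-2}$ heavy entries. A uniformly random $J$ contains $k+1$ given coordinates with probability at most $(T/n)^{k+1}$. Hence there are at least $(\xi^2n/T)^{k+1}$ rows.

(b) Put $\alpha=(1-\mu)/3$ and $Q=\{z:|z|_\infty\le1,\ |z|_1\le\alpha n\}$. Let $z$ be uniform on $\{-1,1\}^n$, and let $J$ index its positive entries. With probability at least $1/2$ we have $|J|\ge n/2$. In that event $\mathbf 1_J^\top z=|J|>\alpha n+\mu|J|\ge h_U(\mathbf 1_J)$, so $z\notin U$.

By LP duality, each row splits as $a=a'+a''$ with $h_Q(a)=|a'|_1+\alpha n|a''|_\infty$. It can cut off $z$ only if $a''^\top z>\alpha n|a''|_\infty$. Hoeffding's inequality [11] states that $\Pr(v^\top z>s)\le\exp(-s^2/(2|v|_2^2))$ for $v\ne0$ and $s\ge0$. Each row therefore cuts off $z$ with probability at most $e^{-\alpha^2n/2}$, and a union bound finishes the proof. ∎

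**Corollary 4.2 (Exponent for unrestricted channels).** *Let $0<\mu<1$ with $\mu^{-2}$ not an integer. Among Euclidean instances of radius one with at most $p$ rows and $\mu_{\rm ci}(C,b)\ge\mu$, the worst case number of rows needed for any robust certificate, with the period chosen freely, is $\Theta(p^{\lceil\mu^{-2}\rceil})$.*

*Proof.* Let $k=\lceil\mu^{-2}\rceil$. Every system has $m=\max\{n,k\}$ channels, and $\gamma_{k,m}\le1/\sqrt k<\mu$. Theorem 3.6(i) with $\eta=\mu-1/\sqrt k$ gives the upper bound. Proposition 4.1(a), applied with $k-1$, gives the lower bound. ∎

### B. Consequences for the set game

The set (5) lies in $S(b)$, so it inherits all hard state constraints. If $b$ solves the informed game at period $\tau_0$ and $\hat\mu\ge0$, then the robust game on $\hat C$ at period $\tau$ has $V_{\rm rci}^\star\ge\tau\hat\mu$, provided $\hat b$ is admissible. Conversely, in Proposition 4.1 we have $V^\star_{\rm rci}<0$ on every template with fewer than $N$ rows, for every admissible set of offsets.

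**Remark 4.3 (Size of the LPs).** In Proposition 3.4, the informed certificate has $p=n+1$ facets and $p$ vertices, and $Q$ does not depend on $n$. The vertex LP of [1] verifies it with $O(p^2)$ constraints. A robust certificate reproducing it within $\zeta$ is full dimensional, so it has at least $p$ vertices. Its vertex LP therefore has $\Omega(p^{k+2})$ constraints.

**Remark 4.4 (Knowledge of the attack set).** A third pattern in [1] also withholds $\rho$ from the controller. Proposition 3.2 already covers it. In the lower bounds, one may let the attacker choose among the singletons of $\Delta$, so that knowing $\rho$ amounts to observing $\delta$. The same worst case bounds then describe the cost of not knowing the attack set.

**Remark 4.5 (Sampling period).** Some restriction on $\tau$ is unavoidable. A robust certificate must contain a translate of each $\tau\Delta(\rho)$, whereas an informed certificate need not. We do not claim that the term $2\tau/\tau_0$ in Proposition 3.2 is optimal.

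## V. Numerical illustration: two areas joined by an attacked link

### A. Model and set parameterisations

Let $x_1,x_2$ be the frequency deviations of two areas. The input and the attack both alter the power transferred between them. With $F=-I/2$ and $\tau=0.2$,

$$
x^+=0.9\,x+0.2\,(u+w)\begin{bmatrix}1\\-1\end{bmatrix},\qquad|u|\le1,\quad|w|\le\rho\le1 .
$$

We use the norm $|\cdot|_2$ and the envelope $\mathcal X=[-1,1]^2$. We compare the box template with the hexagonal template of [1], which adds the rows $\pm(1,1)/\sqrt2$. These are normalised 2-sparse combinations of box rows.

### B. Game values

The input $u=-w$ gives the informed margin $0.1$ on $\mathcal X$. No polytope in $\mathcal X$ does better, since at a point maximising $x_1$ the attack $w=1$ forces $x_1^+\ge0.9x_1$.

For the robust pattern on a box in $\mathcal X$, the upper right corner $(b_1,b_2)$ requires

$$
0.2(1+u)\le0.1b_1-\varepsilon,\qquad0.2(1-u)\le0.1b_2-\varepsilon .
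$$

Adding gives $\varepsilon\le-0.1$, and $u=0$ attains this value on $\mathcal X$.

Now add $|x_1+x_2|\le14/9$ to $\mathcal X$. Up to symmetry, the vertices are $(1,5/9)$ and $(1,-1)$. With $u=-1$, their successors lie on the segments from $(0.9,0.5)$ to $(0.5,0.9)$ and from $(0.9,-0.9)$ to $(0.5,-0.5)$, respectively. The box rows have slack at least $0.1$. The diagonal rows have slack at least $(14/9-1.4)/\sqrt2>0.1$.

| Template | $V^\star_{\rm ci}$ | $V^\star_{\rm rci}$ |
|---|---|---|
| Box | $0.1$ | $-0.1$ |
| Hexagon | $0.1$ | $0.1$ |

Two extra facets recover the entire value of the observation. This reverses the behaviour of the example in [1], where the diagonal facets help only the informed controller.

With $q$ such states in each area, the informed certificate is still a box, with $4q$ facets. The counting argument of Proposition 3.4 uses only $Q\supseteq[-(1-2\zeta),1-2\zeta]$ and $(1-\zeta)[-1,1]^n\subseteq P\subseteq\{x\le\mathbf 1\}$ when $m=1$. It therefore applies with $k=1$, $\mu=1/2$ and $\zeta=1/12$. Every robust certificate between $\frac{11}{12}\mathcal X$ and $\mathcal X$ has at least $(q/24)^2$ facets, although there is only one input and one attack channel.

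## References

[1] N. Athanasopoulos, D. Laverty, G. Provan, and Q. Zhu, "Safety certificates for systems under attack via Stackelberg set games," arXiv:2611.18173, 2026.

[2] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[3] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[4] Z. Liu and N. Ozay, "Quantifying the value of preview information for safety control," arXiv:2303.10660, 2023.

[5] Z. Liu, L. Yang, and N. Ozay, "Scalable computation of controlled invariant sets for discrete-time linear systems with input delays," in *Proc. American Control Conference*, 2020.

[6] B. Houska, M. A. Müller, and M. E. Villanueva, "On universal Minkowski classes of polytopes: Theory and applications," arXiv:2610.41966, 2026.

[7] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

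[8] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," arXiv:1806.08725, 2018.

[9] R. Tinarrage, "Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement," arXiv:2606.25854, 2026.

[10] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
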